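# Limits on the Number of Machines in Optimal Distributed Subsampling for Quasi-Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed subsampling algorithm of Yu, Wang, Ai and Zhang, each of $K$ machines draws about $r$ of its $n$ records and reports a quasi-likelihood estimator and its Hessian. Their guarantees require $K=O(r^{1/3})$. We study how far this range extends when the reports are left unchanged. Hessian weighting matches the pooled subsample for $K=o(r)$, and in general no further. Our main result is that the same reports can determine their own bias to every order. We assume a smooth mean function, bounded covariates, responses with all moments, at least three parameters, and a nondegeneracy condition that is generic when $r/n\to0$. We then construct a combination rule that matches the pooled subsample for any prescribed polynomial growth of $K$. Without nondegeneracy there is a barrier. For the log link, with $K$ and the pilot size $r_0$ at most polynomial in $r$, every rule has worst-case error at least of order $1/(r\sqrt{r_0})$. This holds for one parameter when $r\le n/3$, and for any number of parameters when $Kr=o(n)$. A correction computed from the pilot sample reduces the bias to this order.

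## 1 Introduction

Subsampling and divide-and-conquer are two common ways to fit a model to data that exceed the resources of one computer. Yu et al. (2022) combined them. They extended the optimal probabilities of Wang, Zhu and Ma (2018) to Poisson subsampling for quasi-likelihood estimation. Each machine reports an estimator and a Hessian, and the reports are merged by the rule of Lin and Xi (2011). Their theory gives the rate $(Kr)^{-1/2}$ when $K=O(r^{1/3})$.

Restrictions on $K$ arise because averaging reduces the variance of local estimators but not their bias (Zhang, Duchi and Wainwright, 2013; Rosenblatt and Nadler, 2016). Estimated weights add a further bias (Guerre and Wang, 2026). Without subsampling, Zhou et al. (2021) justified Hessian weighting in generalized linear models for $K=o(n)$ in fixed dimension. Larger ranges have been obtained by asking more of the machines. Gu and Chen (2023) reach $K=o(n^2)$ through local bias corrections, and Jordan, Lee and Yang (2019) use further rounds of communication. As for lower bounds, Liu and Ihler (2014) treat combinations of a fixed number of parametric maximum likelihood estimators, and Salehkaleybar, Sharifnassab and Golestani (2021) treat messages with a limited number of bits.

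This paper keeps the machines as they are and allows any combination rule. The bias at order $r^{-k}$ involves derivatives of the estimating function up to order $2k$, while only the first derivative is reported. One would therefore expect a polynomial limit on $K$. We show that, under smoothness, moment and nondegeneracy conditions, there is none. Each record contributes a multiple of $x$ to the score and a multiple of $xx^T$ to the Hessian, so their joint moments are symmetric tensors. Evaluating the Hessian at a random estimator breaks this symmetry, and the asymmetry reveals the missing derivatives. The argument needs at least three parameters, and it uses the dependence of the optimal probabilities on the response.

We also show that some such condition is needed. In a log-linear family, the true parameter can be moved while the law of a report changes by less than any prescribed power of $1/r$. This places the worst-case threshold at $K\asymp rr_0$. These two results are Theorems 2 and 4. Theorems 1 and 3 complete the picture by more standard arguments.

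Section 2 describes the algorithm and finds the range of Hessian weighting. Section 3 constructs the new rule, and Section 4 gives the worst-case bounds. Section 5 verifies the nondegeneracy condition in examples. The proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Models and Assumptions

The records $z=(x,y)\in\mathbb R^d\times\mathbb R$ are independent with law $P$, and
$$E(y\mid x)=\psi(\beta_t^Tx),$$
where $\psi$ is twice continuously differentiable and $\dot\psi>0$. Derivatives of $\psi$ written without an argument are taken at $\beta_t^Tx$. Put $\varepsilon=y-\psi(\beta_t^Tx)$ and $\Sigma=E(\dot\psi xx^T)$. Each of $K$ machines holds $n$ records. The full data estimator $\hat\beta_{\rm QLE}$ solves $\sum\{y-\psi(\beta^Tx)\}x=0$, summed over all $N=Kn$ records.

**Assumption 1.** The parameter space $\Lambda$ is a closed $l_1$ ball about the origin with $\beta_t$ in its interior, and $\Sigma$ is positive definite. Both $\|\varepsilon x\|$ and $G(x)=\sup_{\beta\in\Lambda}\dot\psi(\beta^Tx)\|x\|^2$ are square integrable. The map $\beta\mapsto\dot\psi(\beta^Tx)xx^T$ has an integrable Lipschitz constant $m_2(x)$ on $\Lambda$.

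**Assumption 2.** The function $\psi$ is infinitely differentiable, $x$ is bounded, $y$ has moments of all orders, and $E\|\varepsilon x\|>0$.

Assumption 1 follows from Assumptions 1–4 of Yu et al. (2022). Assumption 2 covers logistic and Poisson regression with bounded covariates.

### 2.2 The Distributed Poisson Subsampling Algorithm

Fix a shrinkage level $\varrho\in(0,1)$, and let $f=r/n\le1$.

**Algorithm 1** (Yu et al., 2022, Algorithm 3).

1. *Pilot.* Compute the quasi-likelihood estimator $\tilde\beta_0$ from $r_0$ pilot records. Let $B_0$ be the inverse pilot Hessian (criterion MV) or the identity (criterion MVc). Let $\hat\Psi$ be the pilot mean of $|y-\psi(\tilde\beta_0^Tx)|\,\|B_0x\|$. With $B=(1-\varrho)B_0/\hat\Psi$, put
$$\pi(z)=\varrho+|y-\psi(\tilde\beta_0^Tx)|\,\|Bx\|,\qquad p=\min(f\pi,1),\qquad w=f/p\le1/\varrho .$$
2. *Subsampling.* Machine $j$ draws independent $\delta_{ji}\sim{\rm Bernoulli}\{p(z_{ji})\}$ and forms
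$$Q_j(\beta)=\frac1r\sum_{i=1}^n\delta_{ji}w(z_{ji})\{y_{ji}-\psi(\beta^Tx_{ji})\}x_{ji},\qquad H_j=-\partial Q_j/\partial\beta^T .$$
It reports the root $\tilde\beta_j$ of $Q_j$ and the matrix $\tilde H_j=H_j(\tilde\beta_j)$. If there is no unique root in $\Lambda$, it uses $\tilde\beta_j=0$.
3. *Combination.* Return $\tilde\beta_{Kr}=(\sum_j\tilde H_j)^{-1}\sum_j\tilde H_j\tilde\beta_j$.

We normalize the probabilities per machine and keep the pilot records separate from the machines' records. We omit the pilot term from Step 3, as the proofs of Yu et al. do; Wang and Xi (2026) study how to include it. Undefined quantities receive fixed default values.

Throughout, $d$ is fixed, $r\to\infty$, $r_0\to\infty$ and $f\to f^*$. Expectations involving $w$ are conditional on the pilot. Under Assumptions 1 and 2, $\gamma=(\tilde\beta_0,B)$ converges in probability to a limit $\gamma^*$, and $w$ converges to a function $w^*$.

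A *rule* is any function of the pilot records and the $K$ reports. We call a rule $\bar\beta$ *efficient* if
$$\bar\beta=\beta_t+L+o_P\{(Kr)^{-1/2}\},\qquad L=\Sigma^{-1}\frac1K\sum_{j=1}^KQ_j(\beta_t).$$
Here $L$ is the linear term of the estimator computed from the pooled subsamples. An efficient rule therefore approximates $\hat\beta_{\rm QLE}$ as well as that estimator does, to first order.

Let $\Omega=E(w\varepsilon^2xx^T)$ and $V=\Sigma^{-1}\Omega\Sigma^{-1}$.

**Theorem 1.** *Under Assumption 1, for every sequence $K$,*
$$\tilde\beta_{Kr}=\beta_t+L+O_P(r^{-1}).$$
*Hence $\tilde\beta_{Kr}$ is efficient when $K=o(r)$. If Assumption 2 also holds, the remainder is*
$$\frac{b_1}{r}+O_P(K^{-1/2}r^{-1}+r^{-2}),\qquad b_1=\tfrac12\Sigma^{-1}E\{\ddot\psi\,(x^TVx)\,x\}.$$
*If moreover $\psi=\exp$ and the model has an intercept, then $\tilde\beta_{Kr}$ is efficient only when $K=o(r)$.*

## 3 Efficient Combination for Polynomially Many Machines

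We first recover the leading bias from the reports, and then treat all orders.

### 3.1 Recovering the Curvature

Define the symmetric tensors
$$T=E(\ddot\psi\,x^{\otimes3}),\qquad\Gamma=E(w\varepsilon\dot\psi\,x^{\otimes3}),\qquad W=E(w\dot\psi^2x^{\otimes4}).$$
Choose linear coordinates for $x$ in which $\Sigma=I$ and $\Omega={\rm diag}(\omega_1,\dots,\omega_d)$.

**Assumption 3.** When $w=w^*$, the numbers $\omega_1,\dots,\omega_d$ are distinct, and for each $i$ there are $j,l$ such that $i,j,l$ are distinct and $\Gamma_{ijl}\ne0$.

This requires $d\ge3$. It fails for conditionally symmetric errors, and it would fail for any probabilities depending on $x$ alone, because $\Gamma=0$ in both cases.

Drop the machine index and write $(U,Z)=\sqrt r\,(\tilde\beta-\beta_t,\tilde H-\Sigma)$. To first order, $Z$ is the sampling error of $\sqrt r\,H(\beta_t)$ plus $T$ contracted with $U$. Under Assumptions 1 and 2, up to $O(r^{-1/2})$, we have ${\rm var}(U)=\Omega$ and
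$$
\begin{aligned}
{\rm cov}(Z_{ij},U_l)&=D_{ij,l}:=\Gamma_{ijl}+\omega_lT_{ijl},\\
{\rm cov}(Z_{ij},Z_{i'j'})&=W_{iji'j'}-f\Sigma_{ij}\Sigma_{i'j'}+\sum_e(T_{ije}D_{i'j',e}+\Gamma_{ije}T_{i'j'e}).
\end{aligned}\tag{1}
$$
The left sides can be estimated across machines, and the equations can be solved. For $i\ne l$, symmetry gives
$$T_{ijl}=\frac{D_{ij,l}-D_{lj,i}}{\omega_l-\omega_i}.\tag{2}$$
This determines all entries of $T$ and $\Gamma$ except those with three equal indices. For distinct $i,j,l$, the tensor $W$ cancels from
$$
\begin{aligned}
{\rm cov}(Z_{ii},Z_{jl})-{\rm cov}(Z_{ij},Z_{il})
={}&T_{iii}\Gamma_{ijl}+D_{ii,i}T_{ijl}+\sum_{e\ne i}(T_{iie}D_{jl,e}+\Gamma_{iie}T_{jle})\\
&-\sum_e(T_{ije}D_{il,e}+\Gamma_{ije}T_{ile}).
\end{aligned}\tag{3}
$$
The only unknown in (3) is $T_{iii}$, and Assumption 3 provides a nonzero coefficient for it. Equation (1) then gives the rest of $\Gamma$ and $W$. The role of (3) resembles that of the Gauss equation in the Beez–Killing rigidity theorem for hypersurfaces, which also needs dimension three.

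### 3.2 Corrections of Every Order

Let $b,s\in\mathbb R^d$, and let $t$ be a symmetric matrix. Write $\partial_t=(\partial_{ij})$ for the symmetric matrix of derivatives with $\partial_{ij}(x^Ttx)=x_ix_j$. With $\beta=\beta_t+b$, define the formal power series
$$M(b,s,t)=E\Big(w^{-1}\Big[\exp\big(w\{y-\psi(\beta^Tx)\}s^Tx+w\dot\psi(\beta^Tx)\,x^Ttx\big)-1\Big]\Big),$$
taking expectations coefficient by coefficient.

Put $\eta=r^{-1/2}$. For $k\ge2$, take the part of $M$ of degree $k$, delete the monomials that contain $b$ but not $t$, and multiply by $\eta^{k-2}$. Call the result $\chi_k$. It lies in the finite-dimensional space
$$\mathcal C_k={\rm span}\big\{(b^Tx)^i(s^Tx)^j(x^Ttx)^l:\ x\in\mathbb R^d,\ i+j+l=k,\ \text{and } l\ge1\text{ or }i=0\big\}.$$
For example, with $\Gamma[t]_i=\sum_{j,l}\Gamma_{ijl}t_{jl}$ and similar notation for $T$ and $W$,
$$\chi_2=\tfrac12s^T\Omega s+s^T\Gamma[t]+b^TT[t]+\tfrac12W[t,t].$$

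The moments of a report can be expressed through $\Sigma$ and the $\chi_k$. Define
$$
\begin{aligned}
\mathcal L\chi&=-\int_0^1b^T(\partial_t\chi)(\lambda b,s,0)\,s\,d\lambda,\qquad X=-b^T\Sigma s+\sum_{k\ge2}(\chi_k+\eta\mathcal L\chi_k),\\
\mathcal K&=b^T\Sigma s+\frac{\log\{1+f\eta\,{\rm tr}(\Sigma t)+f\eta^2X\}}{f\eta^2}-\frac{{\rm tr}(\Sigma t)}{\eta},
\end{aligned}
$$
and expand $\mathcal K$ in powers of $\eta$. Fix an integer $m\ge3$. For a polynomial $\phi(U,Z)$, set
$$\Phi_\phi=\Big[\exp(\partial_b^T\Sigma^{-1}\partial_s)\big\{\phi(b,\partial_t)\det(I+\eta\Sigma^{-1}\partial_t)\,e^{\mathcal K}\big\}\Big]_{b=0,\,s=0,\,t=0}.\tag{4}$$
In (4), give $\eta$ weight $1$ and $\chi_k$ weight $k-2$, and keep only terms of total weight at most $m-2$. Lemma S.2 shows that $\Phi_\phi$ is a polynomial in $\eta,f,\Sigma,\Sigma^{-1},\chi_2,\dots,\chi_m$, and that it approximates $E\phi(U,Z)$.

Let $\theta=(\Sigma,\chi_2,\dots,\chi_m)$. Let $F_{\eta,f}(\theta)$ list $\Sigma+\eta\Phi_Z$ and the central moments of orders $2,\dots,m$ computed from the approximate moments (4).

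**Algorithm 2** (a replacement for Step 3).

1. *Moments.* Let $\hat F$ list $K^{-1}\sum_j\tilde H_j$ and the empirical central moments of $\sqrt r\,(\tilde\beta_j,\tilde H_j)$ of orders $2,\dots,m$.
2. *Starting value.* Estimate $\Sigma$ by the average Hessian and $\chi_2$ by Section 3.1. In (3), use the pair $(j,l)$ with the largest estimated $|\Gamma_{ijl}|$, and symmetrize the estimate of $W$. Set $\chi_3=\dots=\chi_m=0$.
3. *Fitting.* Let $\hat\theta$ minimize $\|F_{\eta,f}(\theta)-\hat F\|$ over the closed ball of radius $(K^{-1/2}+\eta)^{1/2}$ about the starting value.
4. *Correction.* Return $\hat\beta^{(m)}=K^{-1}\sum_j\tilde\beta_j-\eta\,\Phi_U(\hat\theta)$.

**Theorem 2.** *If Assumptions 1–3 hold and $K\to\infty$, then for each fixed $m\ge3$,*
$$\hat\beta^{(m)}=\beta_t+L+O_P(K^{-1/2}r^{-1}+r^{-m/2}).$$
*In particular, $\hat\beta^{(m)}$ is efficient when $K=o(r^{m-1})$.*

**Remark 1.** Algorithm 2 uses only the reports, $r$ and $n$. It does not need the pilot records, the probabilities, or even $\psi$. The pilot size may diverge arbitrarily slowly.

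## 4 The Worst-Case Number of Machines

Without Assumption 3, the bias can still be estimated from the pilot records.

**Theorem 3.** *If Assumptions 1 and 2 hold and $K\le r^A$ for a fixed $A$, there is a rule with*
$$\bar\beta=\beta_t+L+O_P(K^{-1/2}r^{-1}+r^{-1}r_0^{-1/2}).$$
*It is efficient when $K=o(rr_0)$. The bound is uniform over distributions that satisfy the two assumptions with common constants.*

The next theorem shows that the last term cannot be improved.

**Theorem 4.** *Let $\psi=\exp$, let $(1,\dots,1)^T$ be interior to $\Lambda$, and let $K,r_0\le r^A$ for a fixed $A$. Suppose that either $d=1$ and $r\le n/3$, or $d$ is arbitrary and $Kr=o(n)$. There are $c>0$ and a finite-dimensional family $\{P_\vartheta\}$, with a common compact support and satisfying Assumptions 1 and 2 with common constants, such that*
$$\liminf_{r\to\infty}\ \inf_{\bar\beta}\ \sup_\vartheta P_\vartheta\Big(\|\bar\beta-\beta_t\|\ge\frac{c}{r\sqrt{r_0}}\Big)\ge\frac13 .$$
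*The infimum is over all rules. If $K/(rr_0)\to\infty$, the same holds with $\hat\beta_{\rm QLE}$ in place of $\beta_t$.*

**Remark 2.** In the setting of Theorem 4, the rate $(Kr)^{-1/2}$ is attainable uniformly over the family if and only if $K=O(rr_0)$. Yu et al. require $r_0=o\{(Kr)^{1/2}\}$. A pilot size meeting both conditions exists exactly when $K=o(r^3)$. Thus their exponent $1/3$ improves to $1$ for their own rule, and to $3$ for the best rule in the worst case.

**Remark 3.** The barrier depends on the probabilities. Under uniform subsampling and Assumptions 1 and 2, the midpoint of $\tilde\beta_{Kr}$ and $K^{-1}\sum_j\tilde\beta_j$ equals $\beta_t+L+O_P(K^{-1/2}r^{-1}+r^{-2})$, by (S.1)–(S.3) below. Suppose $K/(rr_0)\to\infty$ and $r_0=o(r^2)$. On the family of Theorem 4, this simple rule then has worst-case error of smaller order than every rule that uses the MV or MVc probabilities.

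## 5 Examples

Assumption 3 is an open condition on $(\Sigma,\Omega,\Gamma)$. The next result shows that it is also dense, and that it holds in an ordinary regression model.

**Proposition 1.** *Let $d\ge3$ and $f^*=0$, and use either criterion.*

*(i) If $P$ satisfies Assumptions 1 and 2, one can mix it with an arbitrarily small proportion of a finitely supported law so that the model holds with the same $\beta_t$ and Assumptions 1–3 hold.*

*(ii) Consider logistic regression with $\beta_t=(1,1/2,\dots,1/d)^T$. Let $x$ equal $i$ times the $i$th unit vector with probability $(1-\lambda)/d$ for each $i$, and $(1,\dots,1)^T$ with probability $\lambda$. Assumption 3 holds for all small $\lambda>0$.*

## 6 Conclusion

Hessian weighting supports $o(r)$ machines. Under Assumptions 1–3 the same reports support any polynomial number, while in the log-linear family of Theorem 4 no rule supports more than order $rr_0$.

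These are asymptotic statements. Theorem 2 concerns a fixed distribution, and its constants deteriorate near the boundary of Assumption 3. We make no claim about the finite-sample performance of Algorithm 2. Theorem 4 is a minimax bound for a common subsample size and the reports of Algorithm 1. It does not cover additional messages, such as the matrices that Yu et al. use for variance estimation. The behavior at generic distributions with $d=2$ remains open.

## Supplementary Material: Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, we condition on the pilot and drop the machine index. Put $\Delta=\tilde\beta-\beta_t$ and $\mathbb Sg=r^{-1}\sum_i\delta_iw(z_i)g(z_i)$. The variable $\mathbb Sg$ has mean $Eg$ and variance at most $Eg^2/(\varrho r)$.

### S.1 Proofs of Theorems 1 and 3

We begin with an expansion of the usual type for smooth functions of means (cf. Bhattacharya and Ghosh, 1978). It uses only $0<w\le1/\varrho$, so it also covers uniform subsampling.

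**Lemma S.1.** *Let Assumptions 1 and 2 hold, and fix $k\ge2$. Let $\zeta(z)$ list the constant $1$ and the entries of the derivatives of orders $0,\dots,k$ of $\{y-\psi(\beta^Tx)\}x$ at $\beta_t$. Put $S=\mathbb S\zeta-E\zeta$ and $\nu_\alpha=E(w^{|\alpha|-1}\zeta^\alpha)$.*

*(a) $ES^\alpha$ is a polynomial in $1/r$, $f$ and the $\nu$'s, divisible by $r^{-\lceil|\alpha|/2\rceil}$.*

*(b) Up to $O(\|S\|^k)$, the pair $(\Delta,\tilde H-\Sigma)$ equals the polynomial in $S$ of degree $k-1$ obtained by solving $Q=0$ formally. This polynomial has no constant term, and its coefficients are polynomials in $E\zeta$ and $\Sigma^{-1}$.*

*The constants do not depend on $n$ or on the pilot.*

*Proof.* One summand of $\mathbb S\zeta$ has moments $fr^{-|\alpha|}\nu_\alpha$, and $nf=r$. A cumulant of $S$ of order $l\ge2$ is therefore $r^{1-l}$ times a polynomial in $f$ and the $\nu$'s. Writing moments as sums over partitions without singletons gives (a).

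If $\|S\|\le c$, then $\mathbb S1\le2$ and $H\succeq cI$ on a fixed neighborhood of $\beta_t$. The root exists and satisfies $\|\Delta\|\le C\|S\|$. Also, $Q(\beta_t+b)$ differs from its Taylor polynomial of degree $k$ by $O(\|b\|^{k+1})$, and the corresponding error in $H$ is $O(\|b\|^k)$. The implicit function theorem, applied to that polynomial, gives (b). If $\|S\|>c$, then (b) holds because $\Delta$ is bounded and $\|\tilde H\|\le C(1+\|S\|)$. ∎

Let $\Delta_1=\Sigma^{-1}Q(\beta_t)$. The terms of degree at most two are
$$
\begin{aligned}
\Delta&=\Delta_1-\Sigma^{-1}\{H(\beta_t)-\Sigma\}\Delta_1-\tfrac12\Sigma^{-1}T[\Delta_1\Delta_1^T]+O(\|S\|^3),\\
\tilde H\Delta&=Q(\beta_t)+\tfrac12T[\Delta_1\Delta_1^T]+O(\|S\|^3).
\end{aligned}
$$
The nonlinear parts have variance $O(r^{-2})$. Moreover, $E\tilde H=\Sigma+O(r^{-1})$, and $\tilde H$ has variance $O(r^{-1})$. Averaging over the independent machines gives
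$$
\begin{aligned}
K^{-1}\textstyle\sum_j\tilde\beta_j&=\beta_t+L+E\Delta+O_P(K^{-1/2}r^{-1}),\\
\tilde\beta_{Kr}&=\beta_t+L+(E\tilde H)^{-1}E(\tilde H\Delta)+O_P(K^{-1/2}r^{-1}).
\end{aligned}\tag{S.1}
$$
For every fixed $\ell$, Lemma S.1 also gives
$$(E\tilde H)^{-1}E(\tilde H\Delta)=\sum_{k=1}^{\ell}b_kr^{-k}+O(r^{-\ell-1}),\tag{S.2}$$
$$E\Delta=-r^{-1}\big(b_1+\Sigma^{-1}\Gamma[\Sigma^{-1}]\big)+O(r^{-2}).\tag{S.3}$$
Each $b_k$ is a polynomial in $f$, $\Sigma^{-1}$ and finitely many $\nu_\alpha$, and $b_1$ is as in Theorem 1.

*Proof of Theorem 1.* First use Assumption 1 alone. Take a closed ball in $\Lambda$ with center $\beta_t$ and radius $\rho$, and let $\psi_-(x)>0$ be the minimum of $\dot\psi(\beta^Tx)$ on it. Then $E(\psi_-xx^T)\succeq2\lambda I$ for some $\lambda>0$. By Chebyshev's inequality, the event
$$\mathcal E=\{\mathbb S(\psi_-xx^T)\succeq\lambda I,\ \|Q(\beta_t)\|<\lambda\rho\}$$
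fails with probability at most $C/r$. On $\mathcal E$, strong concavity gives a root with $\|\Delta\|\le\|Q(\beta_t)\|/\lambda$.

Let $R=\tilde H\Delta-Q(\beta_t)$. On $\mathcal E$ we have $Q(\beta_t)=\int_0^1H(\beta_t+u\Delta)\Delta\,du$, so
$$\|R\|\le R_1:=\mathbb S\min(m_2\|\Delta\|^2,G\|\Delta\|),\qquad\|\tilde H-H(\beta_t)\|\le r^{-1/2}\mathbb Sm_2+r^{1/2}R_1 .$$
Let $Q^{(i)}$ be $Q(\beta_t)$ without its $i$th summand. Then $\|\Delta\|\le C\max(\|Q^{(i)}\|,\|\varepsilon_ix_i\|/r)$ on $\mathcal E$. The $i$th minimum in $R_1$ is thus at most
$$Cm_2(x_i)\|Q^{(i)}\|^2+CG(x_i)\|\varepsilon_ix_i\|/r .$$
Since $Q^{(i)}$ is independent of $(z_i,\delta_i)$, we obtain $E(R_11_{\mathcal E})\le C/r$.

Off $\mathcal E$, both $\|R\|$ and $\|\tilde H-H(\beta_t)\|$ are at most $C\,\mathbb SG+\|Q(\beta_t)\|$. After centering $\mathbb SG$, the Cauchy–Schwarz inequality bounds the contribution of this event by $C/r$. Hence $E\|R\|\le C/r$ and $E\|\tilde H-\Sigma\|\le Cr^{-1/2}$. The first claim follows from
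$$\tilde\beta_{Kr}-\beta_t=\Big(\frac1K\sum_j\tilde H_j\Big)^{-1}\frac1K\sum_j\{Q_j(\beta_t)+R_j\}.$$

The second claim follows from (S.1) and (S.2). For the last, the intercept coordinate of $2\Sigma b_1$ is $E(\dot\psi\,x^TVx)={\rm tr}(\Sigma^{-1}\Omega)$, which has a positive limit. ∎

*Proof of Theorem 3.* Estimate $\Sigma$ and each $\nu_\alpha$ by pilot averages, with $\tilde\beta_0$ in place of $\beta_t$. On a compact neighborhood of $(\gamma^*,f^*)$, the averaged functions are Lipschitz in $(\gamma,f)$. Their values and Lipschitz constants are bounded by a polynomial in $|y|$.

For a class indexed by a bounded Euclidean set, with square integrable envelope and Lipschitz constant, the expected supremum of the difference between sample and population means is $O(r_0^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Also $\tilde\beta_0-\beta_t=O_P(r_0^{-1/2})$. The plug-in coefficients therefore satisfy $\hat b_k-b_k=O_P(r_0^{-1/2})$.

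Take $\bar\beta=\tilde\beta_{Kr}-\sum_{k\le\ell}\hat b_kr^{-k}$ with $\ell\ge A/2$, and apply (S.1) and (S.2). All constants depend on $P$ only through the bounds in the assumptions. ∎

### S.2 Proof of Theorem 2

The first lemma identifies the moments of a report. The second shows that they determine the $\chi_k$.

**Lemma S.2.** *The truncated expression (4) has finitely many terms. Under Assumptions 1 and 2, at the true $\theta$, we have $E\phi(U,Z)=\Phi_\phi+O(\eta^{m-1})$.*

*Proof.* In each monomial of $\mathcal K$, the degree in $b$ is at most the degree in $t$ plus twice the weight. Only terms of $e^{\mathcal K}$ of degree at most $\deg\phi+d$ in $t$ contribute to (4). Hence finitely many terms have any given weight.

The linear part of $M$ is ${\rm tr}(\Sigma t)$, and $\partial_bM=-(\partial_tM)s$ at $t=0$. The monomials deleted from the part of degree $k$ are therefore $\mathcal L$ applied to the part of degree $k-1$. This gives
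$$M(\eta b,\eta s,\eta t)=\eta\,{\rm tr}(\Sigma t)+\eta^2X .$$
Put
$$g(b)=b+\eta^{-1}\Sigma^{-1}Q(\beta_t+\eta b),\qquad Z(b)=\eta^{-1}\{H(\beta_t+\eta b)-\Sigma\}.$$
Each of the $n=1/(f\eta^2)$ records contributes the factor $1+fM(\eta b,\eta s,\eta t)$ to the moment generating series. Thus $\mathcal K(b,\cdot,\cdot)$ is the cumulant generating series of $(\Sigma g(b),Z(b))$.

We use the Lagrange–Good formula (Good, 1960; Gessel, 1987). If $g_1,\dots,g_d$ and $h$ are formal power series and $b(u)$ solves $b_i=u_ig_i(b)$, then
$$\frac{h(b(u))}{\det\{I-{\rm diag}(u)\nabla g(b(u))\}}=\sum_\alpha\frac{u^\alpha}{\alpha!}\,\partial_b^\alpha(hg^\alpha)\big|_{b=0}.$$
Regard the entries of $S/\eta$ as indeterminates. Then $g$ is a series in $\eta$ with coefficients polynomial in $b$, and its constant term is free of $b$. Each coefficient of $\eta$ in the formula is then polynomial in $u$, so we may set every $u_i=1$.

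Formally, $U=g(U)$ and $Z=Z(U)$, and $I-\nabla g=I+\eta\Sigma^{-1}Z(b)$. Therefore
$$\phi(U,Z)=\sum_\alpha\frac1{\alpha!}\,\partial_b^\alpha\Big[g(b)^\alpha\,\phi(b,Z(b))\det\{I+\eta\Sigma^{-1}Z(b)\}\Big]_{b=0}.$$
Taking expectations coefficientwise replaces $g(b)$ by $\Sigma^{-1}\partial_s$ and $Z(b)$ by $\partial_t$, acting on $e^{\mathcal K}$. This is (4).

By Lemma S.1(a), the moments of $S/\eta$ are polynomials in $\eta$ with bounded coefficients. By Lemma S.1(b), truncating the formal series after order $m-2$ makes an error of expectation $O(\eta^{m-1})$. At the true $\theta$, the weight of a term is its order in $\eta$, which completes the proof. ∎

**Lemma S.3.** *Let $(\Sigma,\Omega,\Gamma)$ satisfy the condition in Assumption 3. If $k\ge1$, $\chi\in\mathcal C_k$, and*
$$\chi\big(\Sigma^{-1}(\Omega s+\Gamma[t]),s,t\big)=0\quad\text{for all }s,t,\tag{S.4}$$
*then $\chi=0$.*

*Proof.* Linear changes of the coordinates of $x$ preserve $\mathcal C_k$, so take $\Sigma=I$ and $\Omega={\rm diag}(\omega_i)$. Since $\chi$ is a sum of functions of $(b^Tx,s^Tx,x^Ttx)$, each of the arrays
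$$\partial_{b_i}\partial_{s_j}\chi,\qquad\partial_{b_i}\partial_{jl}\chi,\qquad\partial_{s_i}\partial_{jl}\chi,\qquad\partial_{ij}\partial_{i'j'}\chi\tag{S.5}$$
is symmetric in all its indices. These relations are of the type used by John (1938) for integrals along lines.

We use induction on $k$. Elements of $\mathcal C_1$ are free of $b$, which settles $k=1$. Let $k\ge2$. The operator $\partial_{s_i}+\omega_i\partial_{b_i}$ maps $\mathcal C_k$ into $\mathcal C_{k-1}$ and preserves (S.4). By induction it annihilates $\chi$, so $\chi(b,s,t)=h(b-\Omega s,t)$ for a polynomial $h$.

Insert $\partial_{s_i}\chi=-\omega_i\partial_{b_i}\chi$ into the first three arrays of (S.5). This gives
$$(\omega_i-\omega_j)\,\partial_{b_i}\partial_{b_j}h=0,\qquad(\omega_i-\omega_j)\,\partial_{b_i}\partial_{jl}h=0 .$$
The $\omega_i$ are distinct, so $\partial_{b_i}h=\varphi_i(b_i,t_{ii})$ for a homogeneous polynomial $\varphi_i$ of degree $k-1$. It is divisible by $t_{ii}$, because elements of $\mathcal C_k$ are free of $b$ at $t=0$.

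By (S.4), $h(\Gamma[t],t)=0$. Apply $\partial_{ii}\partial_{jl}-\partial_{ij}\partial_{il}$ to this identity, with $i,j,l$ distinct. The pure $t$ derivatives of $h$ cancel by (S.5). What remains is
$$\Gamma_{ijl}\,\partial_2\varphi_i(\Gamma[t]_i,t_{ii})+\sum_e(\Gamma_{eii}\Gamma_{ejl}-\Gamma_{eij}\Gamma_{eil})\,\partial_1\varphi_e(\Gamma[t]_e,t_{ee})=0,\tag{S.6}$$
where $\partial_1,\partial_2$ act on the two arguments.

Suppose some $\varphi_e$ is nonzero. Let $q\ge1$ be the largest integer such that $t_{ee}^q$ divides $\varphi_e$ for every $e$. Choose $i$ for which $\varphi_i$ contains $a\,b_i^{k-1-q}t_{ii}^q$ with $a\ne0$, and choose $j,l$ by Assumption 3.

The sum in (S.6) has degree at least $q$ in the diagonal entries of $t$. The part of (S.6) of degree $q-1$ in those entries is therefore
$$q\,a\,\Gamma_{ijl}\,t_{ii}^{q-1}\Big(\sum_{j'\ne l'}\Gamma_{ij'l'}t_{j'l'}\Big)^{k-1-q}.$$
This is a nonzero polynomial, a contradiction. Hence $h$ is free of $b$, and $h(\Gamma[t],t)=0$ gives $h=0$. ∎

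*Proof of Theorem 2.* The true $\theta$ converges in probability to $\theta^*=(\Sigma,\chi_2^*,0,\dots,0)$, where $\chi_2^*$ is computed with $w^*$. We first show that $F_{0,f^*}$ has an injective derivative at $\theta^*$.

At $\eta=0$,
$$\mathcal K=\sum_k\chi_k-\tfrac12f\{{\rm tr}(\Sigma t)\}^2 .$$
Before truncation, the generating series of the moments (4), with arguments $(\lambda,t)$, is
$$\Big[\exp(\partial_b^T\Sigma^{-1}\partial_s)\exp\{\lambda^Tb+\mathcal K(b,s,t)\}\Big]_{b=s=0}.\tag{S.7}$$
Truncation does not affect its first derivatives in $\chi_2,\dots,\chi_m$ at $\theta^*$. We evaluate (S.7) by the identity
$$\Big[\exp(\partial_b^T\Sigma^{-1}\partial_s)\{b^\alpha e^{a^Tb}h(s)\}\Big]_{b=s=0}=\{(\Sigma^{-1}\partial_s)^\alpha h\}(\Sigma^{-1}a).\tag{S.8}$$
At $\theta^*$, the exponent in (S.7) is linear in $b$. Thus (S.7) equals $\exp\mathcal K(0,s^*,t)$, where $s^*=\Sigma^{-1}(\lambda+T[t])$.

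Let $(\dot\Sigma,\dot\chi_2,\dots,\dot\chi_m)$ lie in the kernel of the derivative. The first component of $F_{0,f^*}$ is $\Sigma$, so $\dot\Sigma=0$. Suppose $k$ is the largest index with $\dot\chi_k\ne0$. By (S.8), the derivative of the logarithm of (S.7) is a polynomial in $(\lambda,t)$ of degree at most $k$. Its part of degree $k$ arises when all derivatives in $s$ fall on the exponential, and equals
$$\dot\chi_k\big(\Sigma^{-1}(\Omega s^*+\Gamma[t]),s^*,t\big).$$
The map $(\lambda,t)\mapsto(s^*,t)$ is invertible, so this part is nonzero by Lemma S.3. Some cumulant of order $k$ therefore has a nonzero derivative. But that cumulant is a polynomial in the central moments of orders $2,\dots,m$, whose derivatives vanish. This contradiction proves injectivity.

By continuity of the derivative, there is a ball about $\theta^*$ on which
$$\|F_{\eta,f}(\theta_1)-F_{\eta,f}(\theta_2)\|\ge c\|\theta_1-\theta_2\|\tag{S.9}$$
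for all large $r$. All moments of $(U,Z)$ are bounded, so Lemma S.2 gives
$$\hat F=F_{\eta,f}(\theta)+O_P(K^{-1/2}+\eta^{m-1}).$$
Under Assumption 3, the formulas of Section 3.1 are smooth near their limiting arguments. The starting value is thus within $O_P(K^{-1/2}+\eta)$ of $\theta$. With probability tending to one, the ball of Algorithm 2 contains $\theta$ and lies in the region of (S.9). Hence $\hat\theta-\theta=O_P(K^{-1/2}+\eta^{m-1})$.

At $\eta=0$ and $t=0$, the series $\mathcal K$ is free of $b$ for every $\theta$. Then (S.7) equals $\exp\mathcal K(0,\Sigma^{-1}\lambda,0)$, which has no linear term. So $\Phi_U$ is divisible by $\eta$, and $\eta\Phi_U$ has Lipschitz constant $O(\eta^2)$ near $\theta^*$. Together with Lemma S.2, this gives
$$\eta\Phi_U(\hat\theta)=E\Delta+O_P(\eta^2K^{-1/2}+\eta^m).$$
The theorem now follows from (S.1). ∎

### S.3 Proof of Theorem 4

We treat $d=1$ until the last paragraph.

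**The family.** Let $P_0$ make $(x,\varepsilon)$ uniform on $[1,2]\times[-1,1]$, where in this section $\varepsilon=y-e^x$. Let $\mathcal G$ be the space of bounded functions $g$ with $E_0g=0$ and $E_0(\varepsilon g\mid x)=0$. For $g_1,\dots,g_k\in\mathcal G$, to be chosen later, and small $\vartheta=(\vartheta_0,\dots,\vartheta_k)$, put $g_\vartheta=\sum_{l\ge1}\vartheta_lg_l$ and
$$\frac{dP_\vartheta}{dP_0}=1+g_\vartheta+3\varepsilon\{e^{(1+\vartheta_0)x}-e^x\}\{1+E_0(g_\vartheta\mid x)\}.$$
Since $E_0(\varepsilon^2\mid x)=1/3$, the model holds with $\beta_t=1+\vartheta_0$. The score for $\vartheta_0$ at zero is $g_0=3\varepsilon xe^x$.

Under $P_0$, both criteria give $\gamma^*=(1,a)$ with $a=4(1-\varrho)/3$. For $\gamma=(\tilde\beta_0,B)$ near $\gamma^*$ we have $\pi<3$, so $w=1/\pi$. From now on $b$ denotes a parameter value near $1$. Define
$$u_b=wx(y-e^{bx}),\qquad v_b=wx^2e^{bx},\qquad\kappa_b(s,t)=f^{-1}\log\big[1+fE_\vartheta\{\pi(e^{su_b+tv_b}-1)\}\big],$$
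with the limiting value at $f=0$. The cumulant generating function of $r(Q(b),H(b))$ is $r\kappa_b$.

The pair $(u_b,v_b)$ has uniformly bounded support and density. To see this, use the coordinates $x$ and $y'=x(y-e^{\tilde\beta_0x})$. At $b=\tilde\beta_0$ the pair equals $(y',x^2e^{bx})/(\varrho+B|y'|)$, which is bi-Lipschitz on $[1,2]\times[-3,3]$. Changing $b$ slightly adds a map with a small Lipschitz constant.

Since $fE_\vartheta\pi\le1$, it follows that $\nabla^2\kappa_b(0)$ is positive definite. For $\mu=(b,h)$ near $\mu^*=(1,E_0x^2e^x)$, let $\tau=(s,t)$ solve $\nabla\kappa_b(\tau)=(0,h)$, and put
$$I_\vartheta(\mu)=th-\kappa_b(\tau).$$
The map $\mu\mapsto(0,h)-\nabla\kappa_b(0)$ vanishes at $\mu_\vartheta=(\beta_t,\Sigma)$ and has an invertible triangular Jacobian. Hence $\mu\mapsto\tau$ is a local diffeomorphism, and $I_\vartheta$ has a nondegenerate minimum at $\mu_\vartheta$. These functions are analytic in $(\vartheta,\mu)$, with derivatives continuous in $(\gamma,f)$.

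The next lemma follows the saddlepoint method for roots of estimating equations (Daniels, 1983; Skovgaard, 1990).

**Lemma S.4.** *Fix $J$. On the event that at least two records are selected, the report has density*
$$r\exp\{-rI_{\vartheta,r}(\mu)\}\{1+O(r^{-J})\},$$
*where $I_{\vartheta,r}-I_\vartheta$ and each of its derivatives in $(\vartheta,\mu)$ are $O(1/r)$. The bounds are uniform for $(\vartheta,\gamma,\mu)$ near $(0,\gamma^*,\mu^*)$ and $f\le1/3$.*

*Proof.* On this event, $(Q(b),H(b))$ has a bounded continuous density $p_b$, since it involves at least two convolutions of a bounded density. The function $Q$ is strictly decreasing. For continuous $\phi$ supported near $\mu^*$, the integral
$$\frac1{2\lambda}\int\phi(b,H(b))\,H(b)\,1\{|Q(b)|\le\lambda\}\,db$$
is bounded by $\sup|\phi|$ and tends to $\phi(\tilde\beta,\tilde H)$ as $\lambda\to0$. Taking expectations shows that the report has density $h\,p_b(0,h)$.

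Put $a_0=1-fE_\vartheta\pi$ and $\varphi(\tau)=E_\vartheta(\pi e^{su_b+tv_b})$. The Laplace transform of $r(Q(b),H(b))$ on the event is
$$\Xi=(a_0+f\varphi)^n-a_0^n-ra_0^{n-1}\varphi,\qquad|\Xi|\le r^2|\varphi|^2(a_0+f|\varphi|)^{n-2}.$$
Plancherel's theorem gives $\int|\varphi(\tau+i\omega)|^2d\omega\le C$. Fourier inversion thus expresses $p_b(0,h)$ as a constant times $r^2\int\Xi(\tau+i\omega)e^{-r(t+i\omega_2)h}d\omega$.

Fix a small $c_0>0$. Bounded support and density give $|\varphi(\tau+i\omega)|\le(1-c)\varphi(\tau)$ for $\|\omega\|\ge c_0$. Because $nf=r$, this region contributes $e^{-rI_\vartheta}O(e^{-cr})$. The same is true of the two subtracted terms of $\Xi$ on $\|\omega\|\le c_0$. What remains is a constant times
$$r^2e^{-rI_\vartheta}\int_{\|\omega\|\le c_0}\exp\big[r\{\kappa_b(\tau+i\omega)-\kappa_b(\tau)-i\omega^T\nabla\kappa_b(\tau)\}\big]d\omega .$$
The integrand is bounded by $e^{-cr\|\omega\|^2}$. Rescaling $\omega$ by $\sqrt r$ and expanding shows that the integral is a constant times
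$$r^{-1}\det\{\nabla^2\kappa_b(\tau)\}^{-1/2}\Big\{1+\sum_{1\le l<J}a_lr^{-l}+O(r^{-J})\Big\}.$$
Each $a_l$ is a real polynomial in the derivatives of $\kappa_b$ at $\tau$ and its inverse Hessian. Taking logarithms proves the lemma. ∎

The key step is that the leading bias can vary independently of any finite number of derivatives of $I_\vartheta$.

**Lemma S.5.** *Fix $q\ge2$, $\gamma=\gamma^*$ and $f=f^*$. At $P_0$, the derivatives of $b_1$ and of $\partial_\mu^\alpha I_\vartheta(\mu^*)$, $1\le|\alpha|\le q$, along scores $g\in\mathcal G\oplus\mathbb Rg_0$ are linearly independent functionals of $g$.*

*Proof.* Write $u=u_1$ and $v=v_1$, so that
$$u_b=u-v\{e^{(b-1)x}-1\}/x,\qquad v_b=ve^{(b-1)x}.$$
Since $\tau$ is a stationary point, the derivative of $I_\vartheta(\mu)$ along $g$ is
$$-e^{-f\kappa_b(\tau)}E_0\{g\pi(e^{su_b+tv_b}-1)\}.$$
Removing the nonvanishing factor and changing coordinates from $\mu$ to $\tau$ act invertibly on the derivatives of orders $1,\dots,q$. We may therefore use the functionals $E_0(g\pi Y_\alpha)$, where
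$$Y_\alpha=\partial_\tau^\alpha\exp\{su_{b(\tau)}+tv_{b(\tau)}\}\big|_{\tau=0}.$$
Each $Y_\alpha$ is a polynomial in $(u,v,x)$. Its part of highest degree in $(u,v)$ is $u^{\alpha_1}v^{\alpha_2}$. Also $Y_{10}=u$, $Y_{01}=v$, and $Y_{20}-u^2$ is a constant multiple of $v$.

Next, $b_1=T\Omega/(2\Sigma^3)$, and the derivative of $\beta_t$ is $E_0(g\pi u)/\Sigma$. The derivative of $b_1$ is thus $E_0(g\pi Y_*)$, where
$$Y_*=c_1xv+c_2u^2+c_3v+c_4u,\qquad c_1=\Omega/(2\Sigma^3)>0,$$
and $c_2,c_3,c_4$ are real constants.

Suppose $Y=\sum\lambda_\alpha Y_\alpha-\lambda Y_*$ satisfies $E_0(g\pi Y)=0$ for all such $g$. The function $\pi Y-E_0(\pi Y)-3\varepsilon E_0(\varepsilon\pi Y\mid x)$ is the projection of $\pi Y$ on $\mathcal G$, so it vanishes. By continuity,
$$\pi Y=c'+\varepsilon\,\sigma(x)\tag{S.10}$$
everywhere, for a constant $c'$ and a function $\sigma$.

For $\varepsilon\ge0$ we have $w=(1-au)/\varrho$ and $v=x^2e^x(1-au)/\varrho$. For fixed $x$, (S.10) then says that $Y$ is affine in $u$ along this segment. Let $l$ be the degree of $Y$ in $(u,v)$, and let $Y^{[l]}$ be its leading part. If $l\ge2$, the coefficient of $u^l$ along the segment gives
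$$Y^{[l]}(1,-ax^2e^x/\varrho,x)=0\qquad(1\le x\le2).$$
This is impossible because $e^x$ is transcendental over $\mathbb R(x)$. Hence $l\le1$.

Comparing leading parts gives $\lambda_\alpha=0$ for $|\alpha|\ge3$, then $\lambda_{11}=\lambda_{02}=0$ and $\lambda_{20}=\lambda c_2$. At $\varepsilon=0$, (S.10) now reads $(c''-\lambda c_1x)x^2e^x=c'$ for a constant $c''$. Thus $\lambda=c''=0$, and then $\lambda_{20}=\lambda_{01}=0$. Finally, $E_0(g_0\pi u)\ne0$ gives $\lambda_{10}=0$. ∎

*Proof of Theorem 4.* Take an integer $J>A+2$ and $q=3J+2$. Let $\mu_{\vartheta,r}=\mu_\vartheta+O(1/r)$ be the local minimizer of $I_{\vartheta,r}$. Let $\mathcal J_r(\vartheta)$ list this point and the derivatives of $I_{\vartheta,r}$ there of orders $2,\dots,q$. Define $\mathcal J_\infty$ in the same way from $I_\vartheta$.

*Equal values of $\mathcal J_r$ give almost equal laws.* Suppose $\mathcal J_r(\vartheta)=\mathcal J_r(\vartheta')$. On the disk of radius $r^{-1/3}$ about the common minimizer, $r(I_{\vartheta,r}-I_{\vartheta',r})$ is constant up to $O(r^{-J})$. By Lemma S.4, the two densities are proportional there up to a factor $1+O(r^{-J})$. By Lemma S.1, each gives the disk mass $1-O(r^{-J})$, as fewer than two records are selected with exponentially small probability. The laws of one report are therefore within $O(r^{-J})$ in total variation.

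Consequently, the laws of all $K$ reports are within $o(1)$. Since $\tilde\beta$ is bounded and $E\tilde H^2\le C$, the two values of $E(\tilde H\tilde\beta)/E\tilde H$ differ by $O(r^{-J/2})$. The coefficients in (S.2) are Lipschitz in $\vartheta$, so
$$\beta_t(\vartheta')-\beta_t(\vartheta)=-\frac{b_1(\vartheta')-b_1(\vartheta)}r+O\big(r^{-2}\|\vartheta'-\vartheta\|+r^{-J/2}\big).\tag{S.11}$$

*Choice of the family.* The minimum of $I_0$ is nondegenerate. Hence the derivative of $\mathcal J_\infty$ at $P_0$ is an invertible linear transform of the derivatives of $\partial_\mu^\alpha I_\vartheta(\mu^*)$, $1\le|\alpha|\le q$. By Lemma S.5, the derivative of $(\mathcal J_\infty,b_1)$ is onto. Its restriction to $\mathcal G$ has image of codimension one, since $\mathcal G$ leaves $\beta_t$ fixed. Choose $g_1,\dots,g_k$ mapping to a basis of that image. Then $(\mathcal J_\infty,b_1)$ has an invertible Jacobian $\mathcal D$ in $\vartheta$ at $(0,\gamma^*,f^*)$.

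*Pairing the parameters.* Let $\mathcal B$ be the ball about zero of radius $\rho=\rho_0r_0^{-1/2}$, with $\rho_0$ fixed below. Fix a pilot with $\|\gamma-\gamma^*\|\le r_0^{-1/4}$. The Jacobian of $(\mathcal J_r,b_1)$ tends to $\mathcal D$, uniformly over $\mathcal B$ and such pilots.

Let $\mathcal B'$ be the concentric ball with $0.9$ times the volume of $\mathcal B$. By the inverse function theorem, there is a constant $\lambda>0$ such that each $\vartheta\in\mathcal B'$ has a unique partner $\vartheta'\in\mathcal B$ with
$$\mathcal J_r(\vartheta')=\mathcal J_r(\vartheta),\qquad b_1(\vartheta')=b_1(\vartheta)+\lambda\rho .$$
The map $\vartheta\mapsto\vartheta'$ is injective, with Jacobian determinant $1+o(1)$. By (S.11) and $r_0\le r^A$, the two values of $\beta_t$ differ by $\{1+o(1)\}\lambda\rho/r$.

Let ${\rm err}(\vartheta)$ be the probability, given the pilot, that $|\bar\beta-\beta_t|\ge\lambda\rho/(3r)$. No estimate is this close to both values, so ${\rm err}(\vartheta)+{\rm err}(\vartheta')\ge1-o(1)$. Integrating over $\mathcal B'$ shows that the average of ${\rm err}$ over $\mathcal B$ is at least $0.45-o(1)$. The pairing depends on the pilot, but the ball $\mathcal B$ does not.

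*Averaging over the pilot.* With $\mathbf g=(g_0,\dots,g_k)^T$, the pilot log likelihood ratio of $P_\vartheta$ to $P_0$ is at least
$$\vartheta^T\sum_{i=1}^{r_0}\mathbf g(z_i)-Cr_0\|\vartheta\|^2 .$$
With $P_0$-probability at least $0.9$, the sum has norm at most $C\sqrt{r_0}$ and $\|\gamma-\gamma^*\|\le r_0^{-1/4}$. For small $\rho_0$, the likelihood ratio is then at least $0.9$ throughout $\mathcal B$. The unconditional error probability, averaged over $\mathcal B$, is at least $0.9^2\times0.45-o(1)$, which eventually exceeds $1/3$.

If $K/(rr_0)\to\infty$, then $\hat\beta_{\rm QLE}-\beta_t=O_P(N^{-1/2})=o_P(r^{-1}r_0^{-1/2})$ uniformly. Halving $c$ gives the claim about $\hat\beta_{\rm QLE}$.

*General $d$.* Choose a stratum $i\in\{1,\dots,d\}$ uniformly. Draw $(x,y)$ from $P_\vartheta$ if $i=1$ and from $P_0$ otherwise, and use $x$ times the $i$th unit vector as the covariate. The probabilities in stratum 1 have the form used above, with the same $\gamma^*$.

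The laws ${\rm Bin}(n,p)$ and ${\rm Poisson}(np)$ are within $p$ in total variation (Barbour and Hall, 1984). Given a pilot with $\gamma$ near its limit, a subsample is thus within $O(f)$ of a Poisson process. For that process the strata are independent, and only the first depends on $\vartheta$. The first is within $O(f)$ of a one-dimensional subsample with $r/d$ in place of $r$.

Outside an event of probability $O(r^{-J})$, the report is a function of the $d$ one-dimensional reports. Since $Kf\to0$, paired parameters again give laws of the $K$ reports within $o(1)$. The rest of the argument is unchanged. ∎

### S.4 Proof of Proposition 1

Here $w^*=1/(\varrho+|\varepsilon|\,\|B^*x\|)$. The matrix $B^*$ depends on the distribution only through $\beta_t$, the law of $x$ and $E(|\varepsilon|\mid x)$.

(i) Add small masses at points $x_l$ such that the $x_lx_l^T$ form a basis of the symmetric matrices. At $x_l$, let $\varepsilon$ be symmetric, with $|\varepsilon|$ equal to $0,1,2$ with probabilities $\lambda_l/2,\,1-\lambda_l,\,\lambda_l/2$. Neither $\Sigma$ nor $B^*$ depends on the $\lambda_l$. Since $w^*\varepsilon^2$ is strictly convex in $|\varepsilon|$, the matrices $\Omega$ so obtained fill a set with nonempty interior. Choose the $\lambda_l$ so that the $\omega_i$ are distinct.

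Next add a much smaller mass at a point $x_0$ whose coordinates in the diagonalizing system are all nonzero. The $\omega_i$ stay distinct and these coordinates stay nonzero. At $x_0$, let $\varepsilon$ be $2$ or $-1$ with probabilities $1/3$ and $2/3$, multiplied by an independent sign of mean $\lambda$. Now $\Sigma$, $B^*$ and $\Omega$ do not depend on $\lambda$, whereas $\Gamma$ changes by a nonzero multiple of $\lambda x_0^{\otimes3}$. For all but finitely many $\lambda$, every entry of $\Gamma$ is nonzero.

(ii) At $\lambda=0$, both $\Sigma$ and $\Omega$ are diagonal, and $\varepsilon$ has the same law at all $d$ support points. Thus $\omega_i$ is a strictly decreasing function of $\|B^*x\|$ at the $i$th point. That norm is proportional to $i$ for MVc and to $1/i$ for MV, so the $\omega_i$ are distinct.

For small $\lambda$, the diagonalizing coordinates change by $O(\lambda)$. The axis points then contribute $O(\lambda^2)$ to $\Gamma_{ijl}$ when $i,j,l$ are distinct. At $(1,\dots,1)^T$ the success probability $\psi$ exceeds $1/2$, and
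$$E(w^*\varepsilon\mid x)=\psi(1-\psi)\Big\{\frac1{\varrho+(1-\psi)\|B^*x\|}-\frac1{\varrho+\psi\|B^*x\|}\Big\}>0 .$$
This point contributes a term of exact order $\lambda$, so $\Gamma_{ijl}\ne0$. ∎
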